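# Weak Sharpness of Bounded Solution Sets of Continuous Variational Inequalities without Differentiable Gap Functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Liu and Wu deduced the weak sharpness of the solution set of a variational inequality from an error bound for the sum $g+G$ of the primal and dual gap functions. They assumed, among other things, that $g+G$ is Gâteaux differentiable and locally Lipschitz on that set. For a continuous mapping with a bounded solution set, we replace these two assumptions by a geometric condition which is also necessary. Suppose that the feasible set is bounded or the dual problem is solvable, and that the mapping is constant on the solution set. Then, without any monotonicity, the solution set is weakly sharp if and only if it is a sharp face of the feasible set and $g$ has a local error bound. A linearly regular face suffices for a Lipschitz mapping, and an arbitrary face for a continuously differentiable one. The same criteria hold for $g+G$ if $G\le g$ on the feasible set or the mapping is pseudomonotone. For $g$, and for $g+G$ when $G\le g$, constancy is also relaxed to a necessary condition.

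**Key words:** *variational inequality, gap functions, weakly sharp solution, error bound, face of a convex set, nondegenerate solution.*

**Mathematics Subject Classification:** *90C33, 49J40, 52A20.*

## 1 Introduction

Let $C\subseteq\mathbb R^n$ be nonempty, closed and convex, and let $F:C\to\mathbb R^n$. The *variational inequality problem* VIP$(C,F)$ and its *dual problem* have the solution sets

$$C^*:=\{x^*\in C:\langle F(x^*),x-x^*\rangle\ge0\ \text{ for all }x\in C\},$$

$$C_*:=\{x_*\in C:\langle F(x),x-x_*\rangle\ge0\ \text{ for all }x\in C\}.$$

The set $C_*$ is convex, and $C_*\subseteq C^*$ when $F$ is continuous (Minty's lemma). We refer to [5] for background. The two sets are the zero sets in $C$ of the *primal* and *dual gap functions*

$$g(x):=\sup_{y\in C}\langle F(x),x-y\rangle,\qquad G(x):=\sup_{y\in C}\langle F(y),x-y\rangle,$$

which map $C$ into $[0,+\infty]$.

We write $d_S$ for the distance to a set $S$, and put $d:=d_{C^*}$ and $D_r:=\{x\in C:d(x)\le r\}$. When $C^*$ is closed and convex, $\bar x$ is the projection of $x$ onto $C^*$. A function $h:C\to[0,+\infty]$ has a *global error bound* if $h\ge\alpha d$ on $C$ for some $\alpha>0$. It has a *local error bound* if

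$$\tau(h):=\liminf_{x\in C\setminus C^*,\ d(x)\to0}\frac{h(x)}{d(x)}>0 .$$

We call $F$ *Lipschitz near* $C^*$ if it is Lipschitz on some $D_r$ with $r>0$. We call it *continuously differentiable near* $C^*$ if its restriction to some such $D_r$ has a continuously differentiable extension to an open set. It is *pseudomonotone* if $\langle F(x),y-x\rangle\ge0$ implies $\langle F(y),y-x\rangle\ge0$ for $x,y\in C$. It is *pseudomonotone*$^+$ if, in addition, $F(x)=F(y)$ whenever the first product is nonnegative and the second is zero.

Patriksson [15] carried the weak sharp minima of Burke and Ferris [2] over to variational inequalities. Let $T$, $N$ and $^\circ$ denote the tangent, normal and polar cones of convex analysis. We call $C^*$ *weakly sharp* if it is convex and

$$-F(x^*)\in\operatorname{int}\bigcap_{z\in C^*}[T_C(z)\cap N_{C^*}(z)]^\circ\quad\text{for each }x^*\in C^*.\tag{1.1}$$

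Marcotte and Zhu [14] showed that this is equivalent to a global error bound for $G$ when $C$ is compact and $F$ is continuous and pseudomonotone$^+$. Zhang, Wan and Xiu [20] studied $G$ for pseudomonotone mappings. Gâteaux differentiability of a gap function underlies the criteria of Wu and Wu [19] and Hu and Song [9] for $G$, and that of Liu and Wu [11] for $g$ with $F$ monotone. Liu [10] treated $g+\lambda G$. Further characterizations, including some without gap functions, appear in [1, 18].

Our starting point is the following theorem of Liu and Wu [12, Theorem 4.3], in which $F$ is defined on $\mathbb R^n$. Suppose that $F$ is constant on $C^*$, that $g\ge G$ on $\mathbb R^n$, and that $g+G$ is Gâteaux differentiable and locally Lipschitz on $C^*$. Then a global error bound for $g+G$ implies weak sharpness, and the converse holds if $C^*=C_*$. Their definition of weak sharpness is (1.1) when $C^*=C_*$, as is the case under these hypotheses if $F$ is continuous.

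Differentiability cannot just be deleted from this theorem (Example 4.8), yet it is not necessary for weak sharpness (Example 4.4). Our aim is to find exactly what an error bound lacks. We discard the trivial case $C^*=C$ and work under the following assumption.

**(A)** $F$ is continuous, $C^*$ is nonempty and bounded, and there is $x^0\in C$ such that $\langle F(x),x-x^0\rangle\ge0$ for all $x\in C$ of sufficiently large norm.

The last requirement holds if $C$ is bounded. It also holds if $C_*\neq\emptyset$, which is assumed throughout [12]. Under (A), the sets $C^*$ and $D_r$ are compact.

Under (A), and for $F$ constant on $C^*$, we prove that $C^*$ is weakly sharp if and only if $g$ has a local error bound and $C^*$ is a face of $C$ of the following kind (see Definition 2.1).

| $F$ near $C^*$ | condition on $C^*$ |
|---|---|
| continuous | sharp face |
| Lipschitz | regular face |
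| continuously differentiable | face |

No monotonicity is needed, and the condition in either of the first two rows cannot be replaced by the one below it. Theorem 4.1 contains this result and also relaxes constancy. Theorem 4.2 is its counterpart for $g+G$. Unlike [12], we require continuity of $F$ and boundedness of $C^*$; Example 4.10 shows that our criteria fail without them.

The proof in [12] differentiates the error bound at a solution. We instead evaluate it at solutions of perturbed problems. Such perturbations have long been used in the study of exact regularization [3, 13]. The closest antecedent of our key step, Theorem 3.4, is the work of Ferris and Pang [6], which links error bounds for the gap function with nondegenerate solutions of affine problems on polyhedra; see also [17].

Section 2 collects facts on faces and sharp solutions. Section 3 estimates the gap functions at solutions of the perturbed problems. Section 4 contains the characterizations and the examples.

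## 2 Faces and Sharp Solutions

A *face* of $C$ is a nonempty convex set $E\subseteq C$ which contains every segment of $C$ whose relative interior it meets. We use the following facts from [16, Section 18].

- A face $E$ is closed, and $E=C\cap\operatorname{aff}E$.
- If a convex combination of points of $C$ with positive weights lies in $E$, then all these points lie in $E$.
- If $E$ is the smallest face containing a nonempty convex set $S\subseteq C$, then $\operatorname{ri}S\subseteq\operatorname{ri}E$.

For a face $E$, put $A:=\operatorname{aff}E$ and $W:=(E-E)^\perp$. For $u\in W$, the function $\ell_u(y):=\langle u,y-e\rangle$ does not depend on $e\in E$, and

$$d_A(y)=\max\{\ell_w(y):w\in W,\ \|w\|\le1\},\qquad |\ell_u|\le\|u\|d_A\le\|u\|d_E.\tag{2.1}$$

Consider the closed convex cone

$$K:=\{u\in W:\ell_u\ge0\text{ on }C\},$$

and let $K^+$ be its interior relative to $W$, which may be empty. By (2.1), for $u\in W$,

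$$u\in K^+\iff \ell_u\ge\gamma d_A\text{ on }C\text{ for some }\gamma>0.\tag{2.2}$$

**Definition 2.1.** A face $E$ is (linearly) *regular* if $d_E\le\kappa d_A$ on $C$ for some $\kappa>0$. It is *sharp* if $d_E\le\ell_u$ on $C$ for some $u\in W$.

Neither notion involves $F$. By (2.1) and (2.2), a face is sharp if and only if it is regular and $K^+\ne\emptyset$. Every extreme point is a regular face with $\kappa=1$. Every face of a polyhedron is exposed, and hence sharp by Hoffman's error bound for linear inequalities [8].

When $K^+$ is empty we shall use in its place the cones

$$U_\delta:=\{u\in W:\ell_u(y)>0\text{ for all }y\in C\text{ with }d_E(y)=\delta\},\qquad\delta>0.$$

**Proposition 2.2.** *Let $E$ be a bounded face and $\delta>0$. Then $U_\delta$ is nonempty, is open in $W$, and contains $K^+$. For each $u\in U_\delta$ there is $c>0$ such that*

$$\ell_u(y)\ge c\,d_E(y)\quad\text{for all }y\in C\text{ with }d_E(y)\ge\delta.\tag{2.3}$$

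*Proof.* The set $Y:=\{y\in C:d_E(y)=\delta\}$ is compact. Let $y\in C$ satisfy $d_E(y)\ge\delta$, and let $e$ be its projection onto $E$. Then $y':=e+\delta(y-e)/d_E(y)$ lies in $Y$, and $\ell_u(y)=\ell_u(y')d_E(y)/\delta$. So all assertions are trivial if $Y=\emptyset$. Otherwise, compactness gives the openness of $U_\delta$, and (2.3) holds with $c=\delta^{-1}\min_Y\ell_u$.

Since $E$ is a face disjoint from $Y$, the compact set $\operatorname{conv}Y\subseteq C$ misses $E$, and hence misses $A$. By strong separation, some $u$ satisfies $\min_Y\langle u,\cdot\rangle>\sup_A\langle u,\cdot\rangle$. The supremum is finite, so $u\in W$, and thus $u\in U_\delta$. Finally, $d_A>0$ on $Y$, so (2.2) gives $K^+\subseteq U_\delta$. □

From now on, whenever $C^*$ is convex, $E$ denotes the smallest face containing it, and $A,W,K,K^+,U_\delta$ refer to this face.

**Proposition 2.3.** *Let (A) hold and let $C^*$ be convex. Then $F(C^*)\subseteq K$.*

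*Proof.* Let $z\in\operatorname{ri}C^*\subseteq\operatorname{ri}E$. The function $\langle F(z),\cdot\rangle$ attains its minimum over $C$ at $z$, so it is constant on $E$. Hence $F(z)\in K$. The result follows because $F$ is continuous, $K$ is closed and $\operatorname{ri}C^*$ is dense in $C^*$. □

For $x^*\in C^*$ put

$$\sigma(x^*):=\inf_{x\in C\setminus C^*}\frac{\langle F(x^*),x-x^*\rangle}{d(x)},\qquad\sigma:=\inf_{x^*\in C^*}\sigma(x^*).$$

We call $x^*$ a *sharp solution* if $\sigma(x^*)>0$. The next proposition rests on a standard argument; compare [1, 2, 14].

**Proposition 2.4.** *Let (A) hold and let $C^*$ be convex. Then $C^*$ is weakly sharp if and only if every solution is sharp. In that case $C^*$ is a sharp face, $\sigma>0$, $\tau(g)\ge\sigma$, $G\ge\sigma d$ on $C$, and*

$$\langle F(x),y-\bar y\rangle\ge\big(\sigma-\|F(x)-F(\bar x)\|\big)\,d(y)\quad\text{for all }x,y\in C.\tag{2.4}$$

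*Proof.* By Proposition 2.3, $\langle F(x^*),x-x^*\rangle=\langle F(x^*),x-z\rangle$ for $x^*\in C^*$ and $z\in E$. The inclusion (1.1) at $x^*$ means that, for some $\gamma>0$,

$$\langle F(x^*),v\rangle\ge\gamma\|v\|\quad\text{for all }z\in C^*,\ v\in T_C(z)\cap N_{C^*}(z).\tag{2.5}$$

Taking $z=\bar x$ and $v=x-\bar x$ in (2.5) gives $\sigma(x^*)\ge\gamma$.

Conversely, let $\gamma:=\sigma(x^*)>0$ and take $z,v$ as in (2.5). Choose $v_k\to v$ and $t_k>0$ with $z+t_kv_k\in C$. Since $d(z+t_kv)=t_k\|v\|$,

$$\langle F(x^*),v_k\rangle\ge\gamma\,\frac{d(z+t_kv_k)}{t_k}\ge\gamma(\|v\|-\|v_k-v\|).$$

Passing to the limit gives (2.5).

Now let every solution be sharp. The inequality $\ell_{F(x^*)}\ge\sigma(x^*)d$ shows that $E=C^*$ and that this face is sharp. By (2.1), $|\sigma(x^*)-\sigma(y^*)|\le\|F(x^*)-F(y^*)\|$, so $\sigma>0$ by compactness. Since

$$G(y)\ge\langle F(\bar x),y-\bar x\rangle=\langle F(\bar x),y-\bar y\rangle\ge\sigma d(y),$$

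we obtain the bound for $G$ and (2.4). Finally, $\|F(x)-F(\bar x)\|\to0$ as $d(x)\to0$, by uniform continuity on $D_1$. So (2.4) with $y=x$ gives $\tau(g)\ge\sigma$. □

## 3 The Two Gap Functions under Perturbation

Assumption (A) is in force throughout this section. We subtract a vector $u$ from $F$ and cut the perturbation off away from $C^*$. The existence argument below is the usual one for coercive problems [5, Section 2.2].

**Proposition 3.1.** *For every $u\in\mathbb R^n$ and $\rho>0$ there is $x\in C$ with $d(x)<\rho$ such that, with $\theta:=1-d(x)/\rho$,*

$$\langle F(x),x-y\rangle\le\theta\langle u,x-y\rangle\quad\text{for all }y\in C.\tag{3.1}$$

*Proof.* The mapping $H(x):=F(x)-\max\{0,1-d(x)/\rho\}\,u$ is continuous and equals $F$ outside a bounded set. Choose $R>0$ such that $\langle H(x),x-x^0\rangle\ge0$ whenever $x\in C$ and $\|x-x^0\|\ge R$. Put $C':=\{y\in C:\|y-x^0\|\le R\}$. A continuous variational inequality on a nonempty compact convex set is solvable [7], so VIP$(C',H)$ has a solution $x$.

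Let $x':=x$ if $\|x-x^0\|<R$, and $x':=x^0$ otherwise. In both cases $\|x'-x^0\|<R$ and $\langle H(x),x'-x\rangle=0$. For $y\in C$ and small $t>0$, the point $x'+t(y-x')$ lies in $C'$. Hence

$$0\le\langle H(x),x'+t(y-x')-x\rangle=t\langle H(x),y-x\rangle .$$

Thus $x$ solves VIP$(C,H)$. If $d(x)\ge\rho$, then $H(x)=F(x)$ and so $x\in C^*$, which is absurd. Hence $d(x)<\rho$ and (3.1) holds. □

We call such an $x$ a *$(u,\rho)$-point*. In the rest of the section, $C^*$ is convex and $E$ is bounded.

**Proposition 3.2.** *Let $u\in W$, $h:C\to[0,+\infty]$ and $\beta<\tau(h)$. Suppose that, for all small $\rho$, every $(u,\rho)$-point $x$ satisfies $h(x)\le\beta d(x)$. Then $u\in F(C^*)-K$.*

*Proof.* For small $\rho$ we have $h(x)>\beta d(x)$ whenever $x\in C$ and $0<d(x)<\rho$. A $(u,\rho)$-point $x$ then lies in $C^*$, so $\theta=1$. Since $F(x)-u\in W$, inequality (3.1) says that $F(x)-u\in K$. □

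To estimate $G$ we use the following condition.

**(P)** $F$ is pseudomonotone on $C$ and constant on $C^*$.

Under (A) and (P) we have $C^*=C_*$. Whenever $F$ is constant on $C^*$, we write $p$ for its value there and put $\omega(r):=\max_{y\in D_r}\|F(y)-p\|$. Then $\omega(r)\to0$ as $r\downarrow0$.

**Proposition 3.3.** *Let $x$ be a $(u,\rho)$-point and let $\delta>0$.*

(i) *If $u\in K$, then $g(x)\le\|u\|d(x)$.*

(ii) *If $u\in U_\delta$ and $F$ is Lipschitz on $D_\rho$ with constant $L$, then $g(x)\le(\|u\|+L\delta)d(x)$.*

(iii) *If (P) holds, $E=C^*$, $u\in U_\delta$, and $\rho$ is small enough (depending on $u$ and $\delta$), then $G(x)\le(\|u\|+2\omega(\delta))d(x)$.*

*Proof.* In each case $u\in W$. By (3.1), (2.1) and $d_E\le d$,

$$\langle F(x),x-y\rangle\le\theta\big(\|u\|d(x)-\ell_u(y)\big)\quad\text{for all }y\in C.\tag{3.2}$$

In particular, $\langle F(x),x-y\rangle\le\|u\|d(x)$ whenever $\ell_u(y)\ge0$. This proves (i).

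(ii) By (2.3), the same bound holds when $d_E(y)\ge\delta$. Let $d_E(y)<\delta$, and let $e$ be the projection of $y$ onto $E$. Then

$$\langle F(x),x-y\rangle=\langle F(x),x-e\rangle+\langle F(x)-F(\bar x),e-y\rangle+\langle F(\bar x),e-y\rangle .$$

The first term is at most $\|u\|d(x)$ because $\ell_u(e)=0$. The second is at most $L\delta d(x)$. The third is nonpositive because $F(\bar x)\in K$.

(iii) Take $c$ from (2.3), and let $\rho\le\delta$ and $\|u\|\rho\le c\delta$. If $d(y)\ge\delta$, then (3.2) gives $\langle F(x),y-x\rangle\ge0$, so $\langle F(y),x-y\rangle\le0$ by pseudomonotonicity. If $d(y)<\delta$, we use $\bar x\in C_*$, and then (3.2) at $\bar x$:

$$\langle F(y),x-y\rangle\le\langle F(y),x-\bar x\rangle\le\langle F(x),x-\bar x\rangle+2\omega(\delta)d(x)\le(\|u\|+2\omega(\delta))d(x).$$

□

The next theorem is the key step. Its part (a) does not require $C^*$ to be a face.

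**Theorem 3.4.** *Let (A) hold, let $C^*$ be convex, and let the smallest face $E$ containing it be bounded. Assume one of the following.*

(a) *$\tau(g)>0$, and either $K^+\neq\emptyset$ or $F$ is Lipschitz near $C^*$.*

(b) *$\tau(G)>0$, (P) holds and $E=C^*$.*

(c) *$\tau(g+G)>0$, (P) holds, $E=C^*$, and either $K^+\ne\emptyset$ or $F$ is Lipschitz near $C^*$.*

*Then $F(x^*)\in K^+$ for some $x^*\in C^*$. That is, for some $\gamma>0$,*

$$\langle F(x^*),y-x^*\rangle\ge\gamma\,d_A(y)\quad\text{for all }y\in C.\tag{3.3}$$

*Proof.* Let $h$ be $g$, $G$ or $g+G$, according to the case, and fix $0<\beta<\tau(h)$. Choose $\delta>0$ such that $L\delta\le\beta/4$ if $F$ is Lipschitz near $C^*$ with constant $L$, and $2\omega(\delta)\le\beta/4$ if (P) holds. Put $U:=K^+$ if $K^+\neq\emptyset$, and $U:=U_\delta$ otherwise. By Proposition 2.2, $U$ is a nonempty cone, open in $W$ and contained in $U_\delta$.

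Let $u\in U$ with $\|u\|<\beta/4$. By Proposition 3.3, for small $\rho$ each gap function occurring in $h$ is at most $\beta d(x)/2$ at every $(u,\rho)$-point $x$. Here we use part (i) for $g$ if $K^+\ne\emptyset$, part (ii) for $g$ otherwise, and part (iii) for $G$. Propositions 3.2 and 2.3 now give

$$\{u\in U:\|u\|<\beta/4\}\subseteq F(C^*)-K\subseteq K-K.\tag{3.4}$$

So the subspace $K-K$ contains a nonempty open subset of $W$, and therefore equals $W$. A convex cone which spans $W$ has nonempty interior in $W$. Thus $K^+\neq\emptyset$ and $U=K^+$.

Take $u\in K^+$ with $\|u\|<\beta/4$. By (3.4), some $x^*\in C^*$ satisfies $F(x^*)\in u+K\subseteq K^+$. □

**Remark 3.5.** The solutions with $F(x^*)\in K^+$ form a relatively open subset of $C^*$, so one of them lies in $\operatorname{ri}C^*\subseteq\operatorname{ri}E$. At this point $N_C(x^*)=-K$, and hence $-F(x^*)\in\operatorname{ri}N_C(x^*)$. This is nondegeneracy in the sense of Dunn [4]. Part (a) is thus a nonlinear, nonmonotone and nonpolyhedral counterpart of the passage from an error bound to a nondegenerate solution in [6].

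We also need upper estimates at all points close to $C^*$.

**Proposition 3.6.** *Let $C^*$ be a face on which $F$ has the constant value $p\in K^+$. Then there is $M>0$ such that*

$$g(x)\le\ell_p(x)+M\|F(x)-p\|\tag{3.5}$$

*for all $x\in C$ with $d(x)$ small. If $F$ is pseudomonotone, then also*

$$G(x)\le\ell_p(x)+o(d(x))\quad\text{as }d(x)\to0,\ x\in C.\tag{3.6}$$

*Proof.* Fix $\delta\in(0,1]$, and take $c$ from (2.3) with $u=p$. For $x\in D_r$ and $y\in C$ with $d(y)\ge\delta$,

$$\langle F(x),y-x\rangle\ge c\,d(y)-\|p\|r-\omega(r)\big(d(y)+\operatorname{diam}C^*+r\big).$$

Choose $r\in(0,\delta]$ with $\omega(r)\le c/2$ and $\|p\|r+\omega(r)(\operatorname{diam}C^*+r)\le c\delta/2$. Then $\langle F(x),x-y\rangle\le0$ for all such $x,y$. In the pseudomonotone case $\langle F(y),x-y\rangle\le0$ as well.

For $x\in D_r$ and $y\in D_\delta$ we have

$$\langle F(x),x-y\rangle\le\ell_p(x)-\ell_p(y)+(\operatorname{diam}D_1)\|F(x)-p\|.$$

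Since $\ell_p\ge0$ on $C$, (3.5) follows. In the pseudomonotone case,

$$\langle F(y),x-y\rangle\le\langle F(y),x-\bar x\rangle\le\ell_p(x)+\omega(\delta)d(x).$$

So $G\le\ell_p+\omega(\delta)d$ on $D_r$. As $\delta$ is arbitrary, (3.6) follows. □

## 4 Characterizations of Weak Sharpness

We begin with the primal gap function, for which no monotonicity is required.

**Theorem 4.1.** *Let (A) hold. Then $C^*$ is weakly sharp if and only if the following conditions hold.*

(i) *$g$ has a local error bound.*

(ii) *$C^*$ is a sharp face of $C$.*

(iii) *For all $x^*,y^*\in C^*$ there is $\lambda>0$ such that*

$$\langle F(y^*),x-y^*\rangle\le\lambda\langle F(x^*),x-x^*\rangle\quad\text{for all }x\in C.$$

*Condition (iii) is automatic if $F$ is constant on $C^*$. If $F$ is Lipschitz near $C^*$, then "sharp face" may be replaced by "regular face". If $F$ is continuously differentiable near $C^*$ and constant on $C^*$, it may be replaced by "face". In each of the three versions, (i) and (ii) alone imply that a sharp solution exists.*

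*Proof.* If $F\equiv p$ on $C^*$, then all solutions minimize $\langle p,\cdot\rangle$ over $C$, and (iii) holds with $\lambda=1$.

Let $C^*$ be weakly sharp. Proposition 2.4 gives (i) and every version of (ii). Condition (iii) follows from

$$\langle F(y^*),x-y^*\rangle\le\|F(y^*)\|d(x)\le\sigma^{-1}\|F(y^*)\|\,\langle F(x^*),x-x^*\rangle .$$

Conversely, assume (i) and one of the versions of (ii). Then $E=C^*$ is bounded, and Theorem 3.4(a) provides $y^*\in C^*$ with $F(y^*)\in K^+$. If $C^*$ is a regular face, then $y^*$ is sharp by (2.2). Under (iii) every solution is then sharp, and Proposition 2.4 gives weak sharpness. This settles the first two versions.

In the third version it remains to show that $C^*$ is regular. If it is not, there are $x_k\in C\setminus C^*$ with $d_A(x_k)/d(x_k)\to0$. Moving $x_k$ towards $\bar x_k$ changes neither this ratio nor $\bar x_k$, so we may assume that $d(x_k)\to0$. Along a subsequence,

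$$\bar x_k\to z\in C^*,\qquad v_k:=\frac{x_k-\bar x_k}{d(x_k)}\to v .$$

The component of $v_k$ in $W$ has norm $d_A(x_k)/d(x_k)$. Hence $v\in W^\perp=\operatorname{span}(C^*-z)$. Since $F\equiv p$ on the convex set $C^*$, the derivative $F'(z)$ vanishes on this span. Therefore

$$\frac{F(x_k)-p}{d(x_k)}=\int_0^1F'\big(\bar x_k+t(x_k-\bar x_k)\big)v_k\,dt\longrightarrow F'(z)v=0 .$$

Also $0\le\ell_p(x_k)\le\|p\|d_A(x_k)=o(d(x_k))$. As $p=F(y^*)\in K^+$, estimate (3.5) yields $g(x_k)=o(d(x_k))$. This contradicts (i). □

We now turn to the sum of the gap functions.

**Theorem 4.2.** *Let $F$ be continuous and let $C^*$ be nonempty and bounded. Suppose that $G\le\mu g$ on $C$ for some $\mu>0$, or that (P) holds. Then $C^*=C_*$, and all three versions of Theorem 4.1 remain true when (i) is replaced by either of the following.*

(i′) *$g+G$ has a local error bound.*

(i″) *There is $\alpha>0$ such that $\alpha\,d_{C^*\cap C_*}(x)\le(g+G)(x)$ for all $x\in C$.*

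*Proof.* Either hypothesis gives $C^*\subseteq C_*$, and continuity gives the reverse inclusion. In particular (A) holds. Weak sharpness implies (i″) because $G\ge\sigma d$ and $g\ge0$, and (i″) implies (i′). So it suffices to prove the sufficiency statements under (i′).

If $G\le\mu g$, then $\tau(g)\ge\tau(g+G)/(1+\mu)>0$, and Theorem 4.1 applies.

If (P) holds, Theorem 3.4(c) gives $p\in K^+$. Hence every solution is sharp provided that $C^*$ is regular. If regularity failed in the third version, the sequence constructed in the preceding proof would satisfy $g(x_k)=o(d(x_k))$ and $\ell_p(x_k)=o(d(x_k))$. By (3.6), also $G(x_k)=o(d(x_k))$, contrary to (i′). □

**Remark 4.3.** For continuous $F$ with bounded $C^*$, Theorem 4.2 improves [12, Theorem 4.3] as follows.

- The differentiability and the Lipschitz property of $g+G$ give way to (ii).
- The constancy of $F$ on $C^*$ gives way to (iii).
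- The inequality $G\le g$ on $\mathbb R^n$ is relaxed to $G\le\mu g$ on $C$.
- The error bound need only be local.

Conditions (ii) and (iii) are necessary. They therefore hold in every such problem for which the earlier theorem yields weak sharpness. The next example is not covered by that theorem.

**Example 4.4.** Let $C=[0,1]^2$ and $F(x)=(x_2,1)$ on $\mathbb R^2$. With $t_+:=\max\{t,0\}$,

$$g(x)=x_1x_2+(x_2)_+,\qquad G(x)=x_2+(x_1-1)_+\qquad(x\in\mathbb R^2).$$

The set $C^*=[0,1]\times\{0\}$ is a face on which $F$ is constant, and $g\ge G=d$ on $C$. Theorem 4.2 gives weak sharpness. However, neither $g$ nor $g+G$ is Gâteaux differentiable at any solution, and $G$ is not differentiable at $(1,0)$. The pair $x=(0,1)$, $y=(1,0)$ shows that $F$ is not pseudomonotone.

For the dual gap function under (P), an arbitrary face suffices even if $F$ is only continuous.

**Theorem 4.5.** *Let (A) and (P) hold. Then $C^*$ is weakly sharp if and only if it is a face of $C$ and $G$ has a local error bound. In that case $\tau(G)=\sigma$, and $\sigma$ is the largest constant in the global error bound for $G$.*

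*Proof.* Necessity and the inequality $G\ge\sigma d$ come from Proposition 2.4. Conversely, Theorem 3.4(b) gives $p\in K^+$. For $y\in C\setminus C^*$, apply (3.6) at $x=\bar y+t(y-\bar y)$, where $d(x)=t\,d(y)$ and $\ell_p(x)=t\,\ell_p(y)$. Letting $t\downarrow0$ gives $\tau(G)\le\ell_p(y)/d(y)$. Hence $\sigma\ge\tau(G)>0$, and all assertions follow from Proposition 2.4. □

Pseudomonotone$^+$ mappings satisfy (P). Thus Theorem 4.5 identifies what must be added to the criterion of Marcotte and Zhu [14] when their hypothesis on $F$ is relaxed to (P). The constants can be compared for $g$ as well.

**Proposition 4.6.** *Let (A) hold, let $C^*$ be weakly sharp, and let $F$ be constant on $C^*$. If $d\le\kappa d_A$ on $C$, then $\sigma\le\tau(g)\le\kappa\sigma$.*

*Proof.* The first inequality is in Proposition 2.4. Let $0<\beta<\tau(g)$, and let $u\in W$ with $\|u\|\le\beta$. For small $\rho$, (2.4) and (3.1) show that every $(u,\rho)$-point $x$ satisfies

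$$\langle F(x),x-y\rangle\le\langle F(x),x-\bar y\rangle\le\beta d(x)\quad\text{for all }y\in C.$$

Proposition 3.2 gives $p-u\in K$. Maximizing over $u$ and using (2.1), we get $\ell_p\ge\beta d_A\ge(\beta/\kappa)d$ on $C$. Hence $\beta\le\kappa\sigma$. □

**Corollary 4.7.** *Let (A) hold.*

(a) *Let $C$ be a polyhedron and let $F$ be constant on $C^*$. Then $C^*$ is weakly sharp if and only if it is a face and $g$ has a local error bound.*

(b) *Let $C^*=\{x^*\}$ and let $F$ be Lipschitz near $x^*$. Then $-F(x^*)\in\operatorname{int}N_C(x^*)$ if and only if $x^*$ is an extreme point of $C$ and $g$ has a local error bound. In that case $\tau(g)=\sigma$.*

*Proof.* Faces of polyhedra are sharp, and extreme points are regular faces with $\kappa=1$. For $C^*=\{x^*\}$, condition (1.1) reads $-F(x^*)\in\operatorname{int}N_C(x^*)$. Apply Theorem 4.1 and Proposition 4.6. □

The following examples show that the conditions of Theorem 4.1 are needed.

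**Example 4.8.** In each of these problems $C$ is compact, $F$ is monotone (so that $G\le g$) and constant on $C^*$, and $g$ has a global error bound. In none is $C^*$ weakly sharp.

(a) *The face condition cannot be omitted.* Let $C$ be the closed unit disc and $F(x)=(-x_2,x_1)$. Then $g(x)=G(x)=\|x\|$ and $C^*=\{0\}$, but $F(0)=0$.

(b) *An arbitrary face does not suffice for Lipschitz $F$.* Let

$$C=\{x:x_1\ge-1,\ (x_1)_+^2\le x_2\le1\},\qquad F(x)=((x_1)_+,1).$$

The points of the face $[-1,0]\times\{0\}$ are solutions. Testing with $y=(-1,0)$ gives $g(x)\ge(x_1)_++x_2$. So this face is $C^*$, and $g\ge d$. The points $(t,t^2)$ with $t\downarrow0$ show that $\sigma=0$.

(c) *A regular face does not suffice for Hölder continuous $F$, whatever the exponent $\nu\in(0,1)$.* Put $q=1/(1-\nu)$ and

$$C=\{x:|x_1|^q\le x_2\le1\},\qquad F(x)=(\operatorname{sgn}(x_1)|x_1|^\nu,1).$$

Testing with $y=(-\operatorname{sgn}(x_1)s,s^q)$, where $s=|x_1|^{1-\nu}/2$, gives

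$$g(x)\ge x_2+(2^{-1}-2^{-q})|x_1| .$$

So the extreme point $0$ is the only solution, and $g$ has a global error bound. The points $(t,t^q)$ show that $\sigma=0$.

**Example 4.9.** Let $C=\{x\in\mathbb R^2_+:x_1+x_2\le1\}$. The monotone affine mappings $F_0(x)=(0,1)$ and $F_1(x)=(-x_2,x_1)$ both give $g(x)=G(x)=x_2$ on $C$. The common solution set $[0,1]\times\{0\}$ is weakly sharp for $F_0$. It is not weakly sharp for $F_1$, since $F_1(0)=0$. Hence no condition involving only $C$, $C^*$ and the values of $g$ and $G$ on $C$ can take the place of (iii).

**Example 4.10.** In each of these problems one part of (A) fails. Conditions (i)–(iii) hold, but $F=0$ on $C^*$, so no solution is sharp.

(a) *Continuity.* Let $C=[0,1]$, $F(0)=0$, and $F(x)=1$ for $x>0$. Then $g(x)=G(x)=x$.

(b) *Boundedness of $C^*$.* Let $C=\mathbb R^2_+$, and let $F$ be the gradient of the convex function $x_2^2/(1+x_1)$. Then $C^*=\mathbb R_+\times\{0\}$, and $g=+\infty$ on $C\setminus C^*$.

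(c) *Existence of $x^0$.* Let $C=[0,\infty)$ and $F(x)=-x$. Then $C^*=\{0\}$, and $g=+\infty$ on $C\setminus C^*$.

When the solution is unique but not extreme, Theorem 3.4 still tells us exactly what the error bound means.

**Theorem 4.11.** *Let $C$ be bounded, let $F$ be continuous with $C^*=\{x^*\}$, and let $F$ be Lipschitz near $x^*$. Let $E$ be the smallest face containing $x^*$, and let $\Pi$ be the orthogonal projection onto $\operatorname{span}(E-E)$. Then $g$ has a local error bound if and only if there is $\gamma>0$ such that (3.3) holds and*

$$\|\Pi F(x)\|\ge\gamma\|x-x^*\|\quad\text{for all }x\in E\text{ near }x^*.\tag{4.1}$$

*Proof.* By Theorem 3.4(a), the error bound implies (3.3). So we may assume (3.3) in both directions. Write $y'$ for the projection of $y$ onto $A$. Since $F(x^*)\in W$, for all $x\in C$ near $x^*$ we have

$$\langle F(x),y-y'\rangle\ge\tfrac\gamma2\,d_A(y)\quad\text{for all }y\in C.\tag{4.2}$$

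If such an $x$ lies in $E$, then $x-y'=\Pi(x-y)$, and (4.2) gives

$$\langle F(x),x-y\rangle\le\langle F(x),x-y'\rangle\le(\operatorname{diam}C)\,\|\Pi F(x)\|.$$

Thus the error bound implies (4.1), after $\gamma$ is decreased if necessary.

Conversely, assume (4.1). Since $x^*\in\operatorname{ri}E$, there is $r>0$ such that $x'+v\in E$ whenever $x$ is near $x^*$, $v\in\operatorname{span}(E-E)$ and $\|v\|\le r$. Testing $g(x)$ with these points and using (4.2) with $y=x$, we obtain

$$g(x)\ge\tfrac\gamma2\,d_A(x)+r\|\Pi F(x)\|.$$

Let $L$ be a Lipschitz constant of $F$ near $x^*$. Applying (4.1) at $x'$ gives

$$\|x-x^*\|\le d_A(x)+\gamma^{-1}\|\Pi F(x')\|\le(1+L/\gamma)\,d_A(x)+\gamma^{-1}\|\Pi F(x)\|.$$

The last two inequalities give the local error bound. □

Weak sharpness is known to imply finite convergence [14, 19]. Our criteria therefore give a version of [12, Theorem 4.7] without differentiability.

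**Corollary 4.12.** *Assume the hypotheses and the equivalent conditions of Theorem 4.1, 4.2 or 4.5. If $x_k\in C$ and $d(x_k)\to0$, then for all large $k$*

$$\emptyset\ne\arg\min\{\langle F(x_k),y\rangle:y\in C\}\subseteq C^*.$$

*Proof.* For large $k$, (2.4) gives $\langle F(x_k),y\rangle>\langle F(x_k),\bar y\rangle$ for all $y\in C\setminus C^*$. So the minimizers over $C$ are the minimizers over the compact set $C^*$. □

## 5 Conclusion

Under (A), and for $F$ constant on $C^*$, weak sharpness is equivalent to a local error bound for $g$ together with a condition on the position of $C^*$ in $C$. The solution set must be a sharp face. It is enough to check that it is a regular face when $F$ is Lipschitz near $C^*$, and that it is a face when $F$ is continuously differentiable there. The same holds for $g+G$ if $G\le\mu g$ on $C$ or $F$ is pseudomonotone. None of these criteria asks for a differentiable gap function.

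Without constancy, the error bound for $g$ and the first two face conditions still produce a sharp solution. Condition (iii) of Theorem 4.1 is then exactly what is needed for all solutions to be sharp.
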